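# Sharp Noise Exponents for Learning Mixed Latent Trees with $k$ Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang and Guo showed that a mixed latent tree with binary latent variables and nonzero correlations can be recovered from a sample whose size grows like $\sigma^4$, where $\sigma^2$ bounds the conditional variances of the Gaussian leaves. We determine the cost of allowing $k$ latent states, for fixed $k$, large $\sigma$, and bounded and separated leaf parameters. Let $m\ge 8$ be the number of leaves and $\eta\le1/4$ the error probability. Let small numbers $c$ and $\phi$ bound from below the determinants of the latent joint probability matrices and the lengths of the latent edges. The minimax sample size has order $\sigma^{4(k-1)}\log(m/\eta)/(c^2\phi^2)$ when the variance of a leaf does not depend on the latent state. The exponent becomes $8(k-1)$ when the variance may change with the state by a bounded amount. If all leaves are Gaussian with a known common variance and the latent joint probabilities are bounded below, the sibling groups have exponent only $4\sqrt{2k}+O(1)$, while the exponent for the whole tree lies between $2k$ and $3k-1$.

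**Keywords:** Cubature, Information distance, Minimax lower bound, Mixed latent tree, Structural learning

## 1. Introduction

A latent tree model explains the dependence among observed variables through a hierarchy of discrete latent variables (Zhang, 2004). Zhou, Wang and Guo (2020) studied mixed latent trees, whose leaves may be discrete or conditionally Gaussian. For binary latent variables, they proved that the negative logarithm of the absolute correlation is additive along paths. With bounded conditional means and conditional variances at most $\sigma^2$, where $\sigma\ge1$, their Theorem 3 recovers the tree from

$$O\left(\frac{\sigma^4\log(m/\eta)}{c_{min}^2\min\{\phi_{min},1\}^2}\right) \tag{1}$$

samples. Here $c_{min}$ is the smallest absolute covariance and $\phi_{min}$ is the smallest nonzero four-point difference of the distances.

Their additivity proof needs two latent states, while latent class analysis commonly uses more. It is therefore natural to ask whether another distance, or any other method, retains (1) for $k$ states with a constant depending on $k$.

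Additive distances for $k$ states are known. The log-determinant distance covers discrete leaves (Steel, 1994; Chang, 1996; Choi et al., 2011). Products of singular values cover vector and kernel features (Anandkumar et al., 2011; Song et al., 2011; Huang et al., 2014). Guarantees for such methods depend on a $k$th singular value, and they do not tell us which power of $\sigma$ is unavoidable. Lower bounds are known for discrete phylogenies (Steel and Székely, 2002) and for jointly Gaussian latent trees (Zhang and Tan, 2021). For a single Gaussian mixture, moment matching gives the optimal rates of parameter estimation (Hardt and Price, 2015; Heinrich and Kahn, 2018; Wu and Yang, 2020). Those rates do not settle our question, because a tree provides several views of each latent variable and only its structure is wanted. We know of no earlier lower bound for latent tree structure whose noise exponent depends on $k$.

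This paper makes three contributions, under the assumptions of Section 2.

First, we find the minimax sample size up to a constant, simultaneously in $\sigma,m,\eta,c$ and $\phi$. When variances do not depend on the state, the noise exponent is $4(k-1)$. Thus (1) has the optimal order for two states. With three states every method needs order $\sigma^8$ samples in the worst case, even when all covariances are bounded away from zero.

Second, we show that state-dependent variances raise the exponent to exactly $8(k-1)$ when zero correlations are permitted. In particular, the nonzero-correlation assumption in the binary model can be removed at the price of replacing $\sigma^4$ by $\sigma^8$.

Third, we show that the lowest layer of the tree can be far cheaper than the rest. With known variance and latent joint probabilities bounded below, the exponent for the sibling groups is $4\sqrt{2k}+O(1)$, whereas the exponent for the whole tree remains linear in $k$.

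Section 2 defines the model classes. Section 3 gives the distance, the algorithm and the matching bounds. Section 4 treats positive transition probabilities, and Section 5 lists the remaining gaps. Proofs are in the appendices.

## 2. Preliminaries

Let $T$ be a tree with $m$ observed leaves. Its internal nodes are latent and take values in $[k]=\{1,\dots,k\}$, where $k\ge2$. The joint law is Markov on $T$. Write $pa(v)$ for the neighbor of a leaf $v$. The leaves with a given parent form a *sibling group*.

For latent nodes $g,h$, let $P_{gh}$ be their joint probability matrix, so that $P_{hh}$ is diagonal. The distance

$$d_{gh}=-\log\frac{|\det P_{gh}|}{\sqrt{\det P_{gg}\det P_{hh}}}$$

is additive along paths (Steel, 1994; Chang, 1996).

Fix $k$ and a separation constant $\delta>0$. The class $\mathcal M=\mathcal M(m,\sigma,c,\phi)$ consists of the models satisfying the following assumptions.

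**(B1)** Every latent node has degree at least three.

**(B2)** $|\det P_{gh}|\ge c$ for all latent $g,h$, including $g=h$.

**(B3)** $d_{gh}\ge\phi$ for adjacent latent $g,h$.

**(B4)** A discrete leaf has $k$ values, and its conditional probability matrix has absolute determinant at least $\delta$. A continuous leaf satisfies
$$X_v\mid X_{pa(v)}=i\ \sim\ \mathcal N\big(\mu_v(i),\ \sigma^2+s_v(i)\big),$$
where $\mu_v(i)\in[-1,1]$, $s_v(i)\in[0,1]$, and $|\mu_v(i)-\mu_v(j)|+|s_v(i)-s_v(j)|\ge\delta$ for $i\ne j$.

For $k=2$ the determinant in (B2) is a covariance, so $c$ and $\phi$ play the roles of $c_{min}$ and $\phi_{min}$ in (1). Let $\mathcal M^{=}\subset\mathcal M$ be the subclass in which each function $s_v$ is constant.

The learner knows the class and the leaf types, but not $\mu_v$, $s_v$ or the probability matrices. For a class $\mathcal C$, let $N(\mathcal C,\eta)$ be the least number of i.i.d. samples from which some estimator recovers $T$ with probability at least $1-\eta$ throughout $\mathcal C$. Define $N_{sib}(\mathcal C,\eta)$ in the same way for the partition into sibling groups.

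We write a continuous leaf as $X_v=Y_v+\sigma Z_v$. Here the $Z_v$ are independent standard normal variables, and $Y_v$ has conditional law $\mathcal N(\mu_v(i),s_v(i))$. We call the $Y_v$ the *noiseless leaves*. The monic Hermite polynomials satisfy

$$\mathrm E\big[\sigma^a\mathrm{He}_a(X_v/\sigma)\mid Y_v\big]=Y_v^a .$$

For $\sigma\ge1$, the variable $\sigma^a\mathrm{He}_a(X_v/\sigma)$ has second moment at most $C_a\sigma^{2a}$ given the latent states. Now apply the median-of-means estimator (see Lugosi and Mendelson, 2019) and a union bound. For $\tau\le1$,

$$C_D\,\sigma^{2D}\tau^{-2}\log(m/\eta) \tag{2}$$

samples suffice to estimate all $\mathrm EY_u^aY_v^b$ with $u\neq v$ and $a+b\le D$ within $\tau$, with probability at least $1-\eta$. The same holds if either factor is replaced by an indicator of a value of a discrete leaf.

## 3. Structural Learning with $k$ Latent States

### 3.1 Information Distance

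Put $R=k-1$ for $\mathcal M^=$ and $R=2k-2$ for $\mathcal M$. For a continuous leaf, let
$$F_v=\big(\sigma^a\mathrm{He}_a(X_v/\sigma)\big)_{a=0}^R .$$
For a discrete leaf, let $F_v$ be the vector of indicators of its values. Write $\lambda_j(\cdot)$ for the $j$th largest singular value, and define

$$M_{uv}=\mathrm EF_uF_v^T,\qquad \Delta_{uv}=-\sum_{j=1}^k\log\lambda_j(M_{uv}).$$

This is the singular-value distance of Song et al. (2011) and Huang et al. (2014), applied to Hermite features. For two continuous leaves with $k=2$ and $R=1$, it equals $-\log|\mathrm{Cov}(X_u,X_v)|$.

**Theorem 1** *There is $\gamma=\gamma(k,\delta)\in(0,1]$ with the following property. For every model in either class, with the corresponding $R$, there are numbers $\theta_v$ such that all distinct leaves satisfy*
$$\lambda_k(M_{uv})\ge\gamma^2c,\qquad \Delta_{uv}=d_{pa(u)pa(v)}+\theta_u+\theta_v .$$

### 3.2 Structural Learning Algorithm

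The offsets $\theta_v$ cancel in four-point comparisons, so the usual quartet method applies.

**Algorithm 1**

1. Estimate every $M_{uv}$ entrywise by median-of-means, and compute $\hat\Delta_{uv}$.
2. For each four leaves, compute the three sums of the form $\hat\Delta_{uv}+\hat\Delta_{wz}$. Declare the split $uv|wz$ if its sum is below both others by more than $\phi$. If no sum qualifies, declare the quartet unresolved.
3. Return the tree having these quartets, if there is one.

A tree satisfying (B1) is determined by its quartets (Semple and Steel, 2003, Chapter 6).

### 3.3 Matching Finite Sample Bounds

**Theorem 2** *For every $k\ge2$ there are positive $\delta_0,c_0,\sigma_0$ such that, for $\delta\le\delta_0$, $c\le c_0$, $\sigma\ge\sigma_0$, $\phi\le\log2$, $m\ge8$ and $\eta\le1/4$,*

$$N(\mathcal M^=,\eta)\asymp\frac{\sigma^{4(k-1)}\log(m/\eta)}{c^2\phi^2},\qquad N(\mathcal M,\eta)\asymp\frac{\sigma^{8(k-1)}\log(m/\eta)}{c^2\phi^2}.$$

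*The implied constants depend only on $k$ and $\delta$, and Algorithm 1 attains both upper bounds.*

*For $k\ge3$, suppose in addition that every covariance between leaves must exceed a sufficiently small constant $\kappa(k)>0$. Then the first lower bound is unchanged, and the second holds with exponent $8(k-2)$.*

The lower bound rests on an edge that only mixes two "twin" states. We arrange the subtrees below it so that each one separates the twins only through moments of degree at least $R$. We also compensate for the effect of the edge on each single subtree. The edge can then be detected only by separating the twins in two subtrees at once. This takes a moment of degree $2R$, and hence order $\sigma^{4R}$ samples.

## 4. Sibling Groups under Positive Transitions

For $k\ge3$ the twin edge has zero transition probabilities, so we next ask what is gained by excluding them. Let $\mathcal M^+$ be the subclass of $\mathcal M^=(m,\sigma,\delta,\delta)$ with two further restrictions:

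- Every leaf is continuous with $s_v\equiv0$, so its conditional variance is known.
- Every entry of $P_{gh}$ is at least $\delta$ for adjacent latent $g,h$.

In this section $\delta$ is sufficiently small in terms of $k$, $\eta\le 1/4$, and $\sigma$ is sufficiently large in terms of $k$ and $m$. The constant $C_1>0$ depends on $k,m$, and $C_2$ depends on $k,\delta$.

**Theorem 3** *For $k\ge18$ and $m\ge8$,*

$$C_1\,\sigma^{4\lfloor\sqrt{2k}\rfloor-20}\le N_{sib}(\mathcal M^+,\eta)\le C_2\,\sigma^{4\lfloor\sqrt{2k}\rfloor}\log(m/\eta).$$

*The upper bound holds for every $k\ge2$.*

The square root comes from the geometry of the plane. Two noiseless siblings lie on $k$ points, so some polynomial of degree about $\sqrt{2k}$ vanishes on their support. Two other leaves fill a $k\times k$ grid, on which no such polynomial vanishes. This is the classical dimension count for cubature formulas (Stroud, 1971), and moment matrices were used to count mixture components by Lindsay (1989). For the lower bound we embed a nearly minimal cubature formula in a latent tree.

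The saving does not extend to the higher layers.

**Theorem 4** *For $k\ge2$ and $m\ge8$,*

$$C_1\,\sigma^{2k}\le N(\mathcal M^+,\eta)\le C_2\,\sigma^{3k-1}\log(m/\eta).$$

The saving also disappears without positivity, already on four leaves.

**Proposition 1** *For $k\ge2$ and $m\ge4$, the class $\mathcal M^=(m,\sigma,\delta,\delta)$ has $N_{sib}\ge C_1\sigma^{4(k-1)}$, even if all $s_v$ are known to vanish.*

## 5. Discussion and Conclusion

The exponent four in (1) is special to binary latent variables. Under (B1)–(B4), each further state multiplies the minimax sample size by order $\sigma^4$ when variances do not depend on the state, and by order $\sigma^8$ when they may. A pairwise information distance attains both rates, so methods that use more variables at once cannot improve their order.

These are worst-case results for fixed $k$, and we have not tracked how the constants depend on $k$. Three gaps remain:

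- With state-dependent variances, $k\ge3$ and covariances bounded below, the exponent lies between $8(k-2)$ and $8(k-1)$.
- The two exponents in Theorem 3 differ by 20.
- The leading coefficient of the exponent in Theorem 4 lies between 2 and 3.

## Appendix A. Proof of Theorem 1

We use the following result of Kalai et al. (2010): a nontrivial linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2k-2$ real zeros.

**Proof** Let $\Gamma_v$ be the matrix with columns $\mathrm E[F_v\mid X_{pa(v)}=i]$, $i\in[k]$. We first show that it has rank $k$. For a discrete leaf this is (B4). For a continuous leaf, the $i$th column lists the moments of $\mathcal N(\mu_v(i),s_v(i))$ up to degree $R$, and it does not depend on $\sigma$.

If $s_v$ is constant, the $a$th moment is a monic polynomial of degree $a$ in $\mu_v(i)$. Thus $\det\Gamma_v$ is a nonzero Vandermonde determinant when $R=k-1$.

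In the general case, suppose that $\Gamma_v\psi=0$ with $\psi\ne0$. Let $f$ be the density of the signed measure $\sum_i\psi_i\,\mathcal N(\mu_v(i),1+s_v(i))$. Its moments up to degree $2k-2$ vanish, since convolution with $\mathcal N(0,1)$ preserves this property. Also $f\not\equiv0$: among the components present, the one with the largest variance, and then the largest mean, dominates at $+\infty$.

The function $f$ changes sign at most $2k-2$ times. Otherwise a small perturbation making the variances distinct would contradict the cited result. Hence some nonzero polynomial $p$ of degree at most $2k-2$ satisfies $pf\ge0$. Then $\int pf>0$, a contradiction.

The parameter sets in (B4) are compact, so $\lambda_k(\Gamma_v)\ge\gamma$ for some $\gamma(k,\delta)\in(0,1]$.

Put $g=pa(u)$ and $h=pa(v)$. Conditional independence gives $M_{uv}=\Gamma_uP_{gh}\Gamma_v^T$. All singular values of $P_{gh}$ are at most one, so $\lambda_k(P_{gh})\ge|\det P_{gh}|\ge c$. This proves the first claim.

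Write $\Gamma_v=Q_vU_v$, where $Q_v$ has orthonormal columns and $U_v$ is $k\times k$. Then
$$\prod_{j\le k}\lambda_j(M_{uv})=|\det U_u|\,|\det P_{gh}|\,|\det U_v| .$$
The second claim follows with $\theta_u=-\log|\det U_u|-\frac12\log\det P_{gg}$. ■

## Appendix B. Proof of Theorem 2

We need two standard tools. The first is a version of the moment comparison used by Wu and Yang (2020) and Bandeira et al. (2020).

**Lemma 1** *Take finitely many Gaussian laws on $\mathbb R^p$, with means in $[-1,1]^p$ and diagonal covariances with entries in $[0,1]$. Let $Y,Y'$ be their mixtures with weights $\pi,\pi'$, and suppose that all moments of total degree at most $D$ agree. Let $Z$ be an independent standard normal vector. For $\sigma\ge\sigma_0(p)$,*
$$\mathrm{KL}(Y'+\sigma Z\,\|\,Y+\sigma Z)\le C_{p,D}\,\|\pi-\pi'\|_1^2\,\sigma^{-2(D+1)} .$$

**Proof** Translate both vectors by $-\mathrm EY$. Relative to the standard normal law $\nu$, the density of $Y/\sigma+Z$ is
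$$f(x)=\mathrm E\exp\big(\langle x,Y\rangle/\sigma-|Y|^2/(2\sigma^2)\big).$$
Define $f'$ likewise for $Y'$. Jensen's inequality gives $f\ge1/2$ for large $\sigma$. Integrating products of these exponentials and expanding gives
$$\int(f-f')^2d\nu=\sum_{j>D}\frac{\|\mathrm EY^{\otimes j}-\mathrm EY'^{\otimes j}\|^2}{j!\,\sigma^{2j}} .$$
Each component has $j$th absolute moment at most $(C_pj)^{j/2}$. This justifies the expansion for large $\sigma$, and bounds the $j$th term by $\|\pi-\pi'\|_1^2(eC_p/\sigma^2)^j$. Sum the series and use $\mathrm{KL}\le\int(f-f')^2/f\,d\nu$. ■

**Lemma 2** *Suppose that models $\mathbb P_0,\dots,\mathbb P_J$ have distinct correct answers and that $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\rho$ for all $j$. An estimator using $n$ samples with error at most $\eta\le1/4$ in each model satisfies $n\rho\ge\frac14\log(J/\eta)$.*

**Proof** For some $j\ge1$, the $j$th answer has probability at most $\eta/J$ under model $0$. It has probability at least $3/4$ under model $j$. Data processing gives
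$$n\rho\ge\tfrac34\log(J/\eta)-\log2\ge\tfrac14\log(J/\eta).\qquad ■$$

In all constructions below, $x_g=\cos\frac{(2g-1)\pi}{2k}$, $g\in[k]$, are the Chebyshev nodes.

**Proof of the upper bounds** Apply (2) with $D=2R$ and $\tau=\gamma^2c\phi/(32k^2)$. With probability at least $1-\eta$, every $\hat M_{uv}-M_{uv}$ has operator norm at most $\gamma^2c\phi/(16k)$. By Theorem 1 and Weyl's inequality, $|\hat\Delta_{uv}-\Delta_{uv}|\le\phi/8$ for all pairs.

For an unresolved quartet, the three true sums are equal. For a resolved quartet, the sum of the true split is below the other two by at least $2\phi$. Each difference of sums has error at most $\phi/2$, so all quartets are decided correctly. ■

**Proof of the lower bounds**

*Step 1: the leaves.* A *bundle* is a latent node $G$ with at least two continuous leaves. All leaves use the same functions $\mu$ and $s$. We choose these functions, an integer $R$, and a hyperplane $\mathcal H\subset\mathbb R^k$ containing the constants, so that two leaves of a bundle satisfy

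$$\big(g\mapsto \mathrm E[Y_1^aY_2^b\mid G=g]\big)\in\mathcal H\qquad\text{whenever }a+b<R. \tag{3}$$

We use three choices, the last for $k\ge3$.

| Case | $\mu(g)$ | $s(g)$ | $R$ | $\mathcal H$ |
|---|---|---|---|---|
| I | $x_g$ | $0$ | $k-1$ | polynomials in $x_g$ of degree $\le k-2$ |
| II | $0$ | $(1+x_g)/2$ | $2k-2$ | the same |
| III | $1\{g=k\}$ | $(1+x_g)/2$ | $2k-4$ | functions equal on $[k-1]$ to a polynomial in $x_g$ of degree $\le k-3$ |

In Case I, the moment in (3) is $x_g^{a+b}$. In Cases II and III, on the states with mean zero, it vanishes or is a constant times $s(g)^{(a+b)/2}$ with $a+b$ even. This proves (3). Assumption (B4) holds for small $\delta_0(k)$.

*Step 2: the transitions.* Give $[k]$ the uniform law. Choose an orthonormal basis $w_0=1,w_1,\dots,w_{k-1}$ whose first $k-1$ elements span $\mathcal H$. Choose another one, $e_0=1,e_1,\dots,e_{k-1}$, with $e_{k-1}$ proportional to $1_{\{1\}}-1_{\{2\}}$. Exchanging states 1 and 2 changes the sign of $e_{k-1}$ and fixes the other $e_i$.

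Set
$$\varepsilon=\frac1{4k},\qquad \beta^2=c\,k^k\varepsilon^{4-2k},\qquad t=e^\phi\le2 .$$
With $c_0=k^{-k}\varepsilon^{2k-2}$ we have $\beta\le\varepsilon$. For $y\in\{1,t\}$, define

$$K_y(h,g)=\frac1k\Big(1+\varepsilon\sum_{i=1}^{k-2}e_i(h)w_i(g)+y\beta\, e_{k-1}(h)w_{k-1}(g)\Big).$$

The Cauchy–Schwarz inequality gives $\sum_{i\ge1}|e_i(h)w_i(g)|\le k-1$, so $K_y$ is positive. It is doubly stochastic, and $|\det K_y|=y\beta\varepsilon^{k-2}\le1/2$.

Let $S$ be the transition that exchanges states 1 and 2 with probability $(1-1/t)/2$ and otherwise changes nothing. Then $\det S=1/t$.

*Step 3: two gadgets.* Let $O$ be a uniform latent node, and let $G_1,G_2$ be bundles with two leaves each.

- In gadget A, both bundles are attached to $O$ through $K_1$.
- In gadget B, a new latent node $H$ is attached to $O$ through $S$, and both bundles are attached to $H$ through $K_t$.

In gadget B we have $e_i(H)=e_i(O)$ for $i<k-1$. We can also write $e_{k-1}(H)=\chi\,e_{k-1}(O)$, where $\chi$ is an independent sign with mean $1/t$. Expand $\mathrm E[K_t(H,g_1)K_t(H,g_2)\mid O]$. The terms of degree zero and one in $\chi$ agree with those of gadget A. Therefore

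$$\mathbb P_B(g_1,g_2\mid O)-\mathbb P_A(g_1,g_2\mid O)=\frac{(t^2-1)\beta^2e_{k-1}(O)^2}{k^2}\,w_{k-1}(g_1)w_{k-1}(g_2). \tag{4}$$

A monomial of degree less than $2R$ in the four noiseless leaves has degree less than $R$ in one of the bundles. By (3), the conditional expectation of that factor is orthogonal to $w_{k-1}$. So, given $O$, the two gadgets have the same noiseless moments up to degree $2R-1$.

The $\ell_1$ norm of (4) is at most $C_kc\phi$. By Lemma 1 with $p=4$, for every value of $O$, the divergence of the observed leaves of B from those of A is at most
$$\rho=C_kc^2\phi^2\sigma^{-4R}.$$

*Step 4: the trees.* Attach $J=\lfloor m/4\rfloor-1$ gadgets to $O$. Divide the remaining leaves, at least four, into two bundles attached to $O$ through $K_1$. In model $0$ all gadgets have type A. In model $j\ge 1$ only the $j$th gadget has type B. These trees are distinct and satisfy (B1).

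All latent marginals are uniform. The determinants in Step 2 therefore give (B3). Along the path from $O$ to any latent node, the product of the absolute transition determinants is at least $\beta\varepsilon^{k-2}$. Hence
$$|\det P_{gh}|\ge k^{-k}\beta^2\varepsilon^{2k-4}=c,$$
which is (B2).

Revealing $O$ cannot decrease a divergence, and the branches at $O$ are conditionally independent. Thus $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\rho$. Since $J\ge m/11$ and $J/\eta\ge4$, we have $\log(m/\eta)\le3\log(J/\eta)$. Lemma 2 gives
$$n\ge\frac{\sigma^{4R}\log(m/\eta)}{12\,C_kc^2\phi^2}.$$
Cases I and II prove the two main lower bounds.

*Step 5: covariances.* For $k\ge3$, in Cases I and III, the function $\mu$ is nonconstant and belongs to $\mathcal H$. Two leaves have covariance $\mathrm{Var}\,\mu(G)$ if they are in one bundle, and $\varepsilon^2\mathrm{Var}\,\mu(G)$ otherwise. Both are positive and depend only on $k$. This proves the last assertion. ■

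For $k=2$, the models of Case I have all covariances at least $\beta^2\mathrm{Var}\,\mu(G)=2c$ and all latent edges of length at least $\phi$. This shows that (1) has the optimal order.

## Appendix C. Proofs of Theorem 3 and Proposition 1

**Proof of the upper bound in Theorem 3** In $\mathcal M^+$, every latent marginal probability and every one-step latent transition probability is at least $\delta$. Hence

$$P_{gh}(i,j)\ge\delta^2\qquad\text{for all distinct latent }g,h. \tag{5}$$

Let $r$ be the least positive integer with $(r+1)(r+2)/2>k$. Then $r\le k-1$ and $r\le\lfloor\sqrt{2k}\rfloor$. Let $W_{uv}$ be the matrix, in the monomial basis, of the quadratic form $p\mapsto \mathrm E\,p(Y_u,Y_v)^2$ on polynomials of total degree at most $r$.

If $u,v$ are siblings, then $(Y_u,Y_v)$ takes $k$ values, so $W_{uv}$ is singular. Otherwise, (5) shows that every $p$ with a unit coefficient vector satisfies
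$$\mathrm E\,p(Y_u,Y_v)^2\ge\delta^2\sum_{i,j}p(\mu_u(i),\mu_v(j))^2\ge\delta^2\gamma^4 .$$
The last step holds because evaluation on the grid is the tensor product of the two Vandermonde maps from Appendix A.

Declare $u,v$ siblings when the least eigenvalue of the estimated $W_{uv}$ is below $\delta^2\gamma^4/2$. The entries have degree at most $2r$, so (2) completes the proof. ■

**Bundles with prescribed features.** Let $T_a$ be the Chebyshev polynomials, and put $q_0=1$ and $q_a=\sqrt2\,T_a$ for $a\ge1$. Then $q_0,\dots,q_{k-1}$ are orthonormal for the uniform law on $x_1,\dots,x_k$.

Let $1,f_1,\dots,f_{k-1}$ be a basis of the functions of a latent node $H$. To *attach a bundle with features $f_i$*, give all its leaves $Y_v=x_G$ and use the transition
$$K(h,g)=\frac1k\Big(1+\varepsilon\sum_{i=1}^{k-1}f_i(h)q_i(x_g)\Big).$$
For small $\varepsilon>0$ this is positive, stochastic and nonsingular, and

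$$\mathrm E[q_i(x_G)\mid H]=\varepsilon f_i(H),\qquad 1\le i\le k-1. \tag{6}$$

If only the first few features are specified, we complete the basis arbitrarily.

A positive nonsingular joint matrix has $d_{gh}>0$. Indeed, the top singular value of $P_{gg}^{-1/2}P_{gh}P_{hh}^{-1/2}$ is one, and it is simple by the Perron–Frobenius theorem. So the positive models constructed below belong to $\mathcal M^+$ once $\delta$ is small in terms of $k$.

**Proof of the lower bound in Theorem 3** Put $\ell=\lfloor\sqrt{2k}\rfloor-5\ge1$ and $D=2\ell-1$. From $k\ge(\ell+5)^2/2$ we get

$$k\ge\lceil(\ell+1)^2/2\rceil+2(D+1),\qquad k\ge10\ell>5D. \tag{7}$$

*Step 1: a planar law with few atoms.* We start from a checkerboard Chebyshev rule, of the kind going back to Morrow and Patterson (1978). Let $\alpha,\alpha'$ be independent and uniform modulo $2\ell$, and set
$$U=\cos\frac{\pi(\alpha+\alpha')}\ell,\qquad U'=\cos\frac{\pi(\alpha-\alpha')}\ell .$$
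The pair takes values $(\cos(\pi i/\ell),\cos(\pi j/\ell))$ with $0\le i,j\le\ell$ and $i+j$ even. It thus has at most $\lceil(\ell+1)^2/2\rceil$ atoms. For $0<a+b\le D$,
$$\mathrm E\,T_a(U)T_b(U')=\frac12\sum_\pm \mathrm E\cos\frac{\pi((a\pm b)\alpha+(a\mp b)\alpha')}{\ell}=0,$$
because $a+b$ is not divisible by $2\ell$.

Move the atoms slightly and add further atoms of small mass. By (7), we obtain points $(y_h,y'_h)\in[-1,1]^2$, $h\in[k]$, with positive probabilities $\omega_h$ and the following properties:

- The $y_h$ are distinct, and so are the $y'_h$.
- There are disjoint sets $I_1,I_2\subset[k]$, each of size $D+1$, on which $y_h=y'_h$.
- The moments $\zeta_{ab}=\sum_h\omega_hq_a(y_h)q_b(y'_h)$ satisfy $\sum_{0<a+b\le D}|\zeta_{ab}|<1/8$.

We build two models on the leaves $u,v$ and two bundles $G_1,G_2$, which hold the other $m-2$ leaves. In both we shall verify that, for $a+b+i+j\le D$,

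$$\mathrm E\,q_a(Y_u)q_b(Y_v)q_i(x_{G_1})q_j(x_{G_2})=\begin{cases}\zeta_{ab},&i=j=0,\\0,&\text{otherwise.}\end{cases} \tag{8}$$

These products span all polynomials of degree at most $D$ in the noiseless leaves.

*Step 2: a model in which $u,v$ are siblings.* Let $H$ have law $\omega$, with leaves $Y_u=y_H$ and $Y_v=y'_H$. For $1\le i\le D$, let $f_i$ be the orthogonal polynomial of degree $D+1-i$ for the points $y_h$ and weights $\omega_h$, $h\in I_1$, extended by zero off $I_1$. Define $f'_j$ in the same way on $I_2$. Attach $G_1$ and $G_2$ to $H$ with features $f_i$ and $f'_j$.

We check (8) by using (6). The case $i=j=0$ is the definition of $\zeta_{ab}$. If $i,j\ge1$, then $f_if'_j=0$. If $i\ge1$ and $j=0$, then on $I_1$ the product $q_a(y_h)q_b(y'_h)$ is a polynomial in $y_h$ of degree at most $D-i$. It is therefore orthogonal to $f_i$. The remaining case is symmetric.

*Step 3: a model in which they are not siblings.* Define $(B_{ab})_{a,b=0}^{k-1}$ by

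$$B_{ab}=\begin{cases}\zeta_{ab},&a+b\le D,\\ \tau,&a+b=D+1\text{ and }a,b\ge1,\\ \tau,&a=b>D,\\0,&\text{otherwise.}\end{cases}$$

This matrix is block diagonal, with one block indexed by $0,\dots,D$ and the other equal to $\tau I$. The determinant of the first block is a polynomial in $\tau$ with leading term $\pm\tau^D$. So $B$ is nonsingular for all small $\tau>0$.

Give adjacent latent nodes $H,H'$ the joint law
$$P(h,h')=k^{-2}\sum_{a,b}B_{ab}\,q_a(x_h)q_b(x_{h'}).$$
It sums to one and is nonsingular. Since $|q_a|\le\sqrt2$, it is positive for small $\tau$. Orthonormality gives $\mathrm E\,q_a(x_H)q_b(x_{H'})=B_{ab}$.

Attach $u$ to $H$ with $Y_u=x_H$, and $v$ to $H'$ with $Y_v=x_{H'}$. Attach $G_1$ to $H$ with features $f_i=q_{2D+1-i}$, and $G_2$ to $H'$ with features $f'_j=q_{4D-j}$, for $1\le i,j\le D$. The identity $2T_aT_n=T_{n+a}+T_{|n-a|}$ has two consequences:

- If $i\ge1$ and $a+i\le D$, then $q_af_i$ is a combination of the $q_n$ with $D<n<3D$.
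- If $j\ge1$ and $b+j\le D$, then $q_bf'_j$ is a combination of the $q_n$ with $3D\le n<5D$.

By (7), all these indices are less than $k$. The two ranges are disjoint from each other and from $\{0,\dots,D\}$. Thus, unless $i=j=0$, the expectation in (8) involves only zero entries of $B$. This proves (8).

The two models have different sibling groups and the same noiseless moments up to degree $2\ell-1$. Lemma 1 with $p=m$ and Lemma 2 with $J=1$ give $n\ge C_1\sigma^{4\ell}$. ■

**Proof of Proposition 1** Divide the leaves into two sets of size at least two. In the first model, $(H,H')$ is uniform on the $k+1$ pairs $(1,1),\dots,(k,k),(1,2)$. Its joint matrix is nonsingular, and $d_{HH'}=\log2$. The first set of leaves is attached to $H$ with $Y_v=x_H$, and the second to $H'$ with $Y_v=x_{H'}$.

The second model is a star. One state has probability $1/(k+1)$ and gives the two sets the means $x_1$ and $x_2$. The other $k-1$ states are equally likely and are indexed by the zeros of $T_{k-1}$. In each of them, all leaves have that zero as their mean. The polynomials $T_{k-1}$ and $T_k$ have no common zero, so each leaf has distinct means.

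The Gauss–Chebyshev rules with $k-1$ and $k$ nodes are both exact up to degree $2k-3$. Hence the two models have the same noiseless moments up to that degree. Apply Lemmas 1 and 2. ■

## Appendix D. Proof of Theorem 4

**Proof of the lower bound** Let $H$ be uniform. On a fair coin, let its neighbor $H'$ be either a copy of $H$ or an independent uniform variable. Divide the leaves into four bundles. Give $G_1,G_4$ the features $f_i(h)=q_i(x_h)$, and give $G_2,G_3$ the features $f_i(h)=q_{k-i}(x_h)$.

In the first model, attach $G_1,G_2$ to $H$ and $G_3,G_4$ to $H'$. In the second, attach $G_1,G_3$ to $H$ and $G_2,G_4$ to $H'$, with the same transitions.

When the coin copies $H$, the bundles have the same joint law in both models. When it does not, they form two independent pairs, each containing one bundle of either kind. By (6) and orthonormality, such a pair $G,G'$ satisfies
$$\mathrm E\,q_i(x_G)q_j(x_{G'})=0\qquad\text{for }0<i+j<k .$$
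So the two models have the same noiseless moments up to degree $k-1$. Lemmas 1 and 2 give $n\ge C_1\sigma^{2k}$. ■

**Proof of the upper bound** We use a rank test, in the spirit of the flattening criteria of Allman and Rhodes (2006). Take $R=k-1$, and for four distinct leaves put
$$E=\begin{pmatrix}M_{uw}&M_{uz}\\M_{vw}&M_{vz}\end{pmatrix}.$$
If the quartet is $uv|wz$ or is unresolved, one latent node separates $\{u,v\}$ from $\{w,z\}$. Then $\mathrm{rank}\,E\le k$.

Otherwise we may assume that the quartet is $uw|vz$. Let $g$ be its branching node on the side of $u,w$, and let $h$ be the other one. Then
$$E=\begin{pmatrix}A_u&0\\0&A_v\end{pmatrix}\begin{pmatrix}P_{gg}&P_{gh}\\P_{hg}&P_{hh}\end{pmatrix}\begin{pmatrix}A_w&0\\0&A_z\end{pmatrix}^T,$$
where $A_u=\Gamma_uP_{pa(u)g}P_{gg}^{-1}$ and the other three matrices are defined analogously. Each has least singular value at least $\gamma\delta$.

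By (5), the quadratic form of the middle matrix satisfies
$$\sum_{i,j}P_{gh}(i,j)(f_i+f'_j)^2\ge\delta^2\sum_{i,j}(f_i+f'_j)^2 .$$
The form $\sum_{i,j}(f_i+f'_j)^2$ has one zero eigenvalue, and all its other eigenvalues are at least $k$. Hence $\lambda_{2k-1}(E)\ge k\gamma^2\delta^4$.

Delete from $E$ the columns of degree greater than $\lceil k/2\rceil$, and call the result $E'$. At most $k-2$ columns are deleted. Interlacing of singular values gives $\lambda_{k+1}(E')\ge k\gamma^2\delta^4$ in the second case, while $\lambda_{k+1}(E')=0$ in the first.

Thresholding this singular value for all three pairings determines each quartet. The entries of $E'$ have degree at most $k-1+\lceil k/2\rceil\le(3k-1)/2$, so (2) completes the proof. ■
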